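# Sign and Rank of the Green's Function for Learning with Restricted Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Green's function with which Coolen and Saad close the learning equations of a perceptron trained on $p=\alpha N$ examples. Their replica-symmetric expression for it has rank at most three, and we ask what this rank measures. We take Gaussian inputs, smooth bounded constraints on the field distribution, and an arbitrary prior on the weights at fixed norm and teacher overlap. For every $\alpha$ we calculate the Green's function rigorously, in ensembles where the constraints self-average and the Ghirlanda–Guerra identities hold. A sub-extensive perturbation always achieves this along a subsequence. The Green's function is then self-averaging and has at most two positive eigenvalues. If one tail of the effective potential is monotone and levels off rapidly, it has exactly one negative eigenvalue for each point of $(0,1)$ in the support of the overlap distribution, with an explicit rule for overlap zero. The levels of replica symmetry breaking can thus be counted from a single weight vector. The inequality behind the sign statement needs no perturbation, and fails only on an exponentially small part of the ensemble.

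PACS: 87.10.+e, 02.50.-r, 05.20.-y

**Contents**

1. Introduction
2. From Sub-Shells to Overlap Distributions
3. Summary of the Results and Connection with the Replica-Symmetric Formalism
4. Discussion

Appendix A. Cavity Calculation of the Green's Function

## 1 Introduction

When a perceptron recycles a training set whose size is proportional to its number of inputs, its weights become correlated with the examples. Coolen and Saad [1,2] described this regime by dynamical replica theory [3]. Their observables are the squared length $Q$ of the student vector, its overlap $R$ with the teacher, and the joint distribution $P[x,y]$ of student and teacher fields. One further object enters the equation for $P$: a Green's function $\mathcal A$, which records the mean scalar product of two different questions with given fields. They evaluate it in three steps:

- *The weights are equipartitioned* in the sub-shell of given $\{Q,R,P\}$.
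- *The training set is averaged out* by the replica method.
- *Replica symmetry (RS) is assumed.* Replica symmetry breaking (RSB) is left as an open problem.

Put $\Delta=\sqrt{Q-R^2}$ and $h=(x-Ry)/\Delta$. After completing a square, the last formula of [1] says that the density of $\mathcal A$ with respect to $P\otimes P$ is
$$\tilde{\mathcal A}=y\otimes y+h\otimes h-(h-\Delta\Phi)\otimes(h-\Delta\Phi),\tag{1}$$
for a certain function $\Phi$. An operator on an infinite-dimensional space has collapsed to two positive directions and one negative one. Why should this happen, and what does the number of negative directions count?

Here we keep the first step and dispense with the other two. We find that RSB never adds a positive direction. Under a tail condition, the negative directions count the values taken by the overlap of two replicas. Since $\mathcal A$ turns out to be self-averaging, this count needs only one weight vector and the training set.

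The sign has a direct meaning for learning. Write $[\cdot]$ for the average over the training set. For all but an exponentially small part of the weight vectors in the ensembles defined below, the batch update of a given smooth bounded learning rule $f$ obeys
$$\Big|\frac1p\sum_\mu\xi^\mu f(h_\mu,y_\mu)\Big|^2\le[yf]^2+[hf]^2+\frac1\alpha[f^2]+\delta,\tag{2}$$
with $\delta>0$ arbitrary. The right-hand side involves $\{Q,R,P\}$ only.

Since [1] appeared, the learning dynamics has been solved in terms of two-time order parameters [4], rigorously so in [5]. In the statics, the RS results of [6] have recently been followed by variational formulae for the free energies of the spherical and Ising perceptrons with general bounded potentials [7]; see also [8]. We do not use these formulae. The Green's function involves the scalar products between questions, so it is not obtained by varying the potential in them. We know of no earlier proof of (1), nor of an extension to RSB.

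Our tools are the Ghirlanda–Guerra identities [9], Panchenko's ultrametricity theorem [10], and the invariance of Ruelle cascades [11]. The diffusion which describes a single local field is well known [12]; for rigorous cavity arguments of the kind we use, see [10,13]. The closest relatives of our counting result are two proposals from physics. In [14] pure states are counted by the extensive eigenvalues of the spin correlation matrix, which requires many samples. In [15] the overlap distribution is inferred from two-time measurements.

Section 2 sets up the ensembles. Section 3 states the results, derives the rank and the sign from one explicit formula, and recovers (1). That formula is proved in the Appendix.

## 2 From Sub-Shells to Overlap Distributions

### 2.1 Definitions

The questions $\xi^1,\dots,\xi^p$ are independent standard Gaussian vectors in $\mathbb R^N$ (in [1] they are binary), and $p/N\to\alpha\in(0,\infty)$. The teacher $B$ is a unit vector. We fix $Q>R^2$ and write
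$$J=RB+\Delta\sigma,\qquad \xi^\mu=y_\mu B+g^\mu,\qquad h_\mu=g^\mu\cdot\sigma .$$
Here $g^\mu\in B^\perp\simeq\mathbb R^n$ with $n=N-1$, and $\sigma$ lies on the unit sphere $\mathbb S$ of $B^\perp$. The matrix with rows $g^\mu$ is $X$, and $L=\|X\|_{\rm op}/\sqrt p$. By the standard Gaussian tail bound for this norm, $L$ is below a constant with probability tending to one, and $\limsup_N\mathbb Ee^{tL^2}<\infty$ for each $t$.

A *test function* is a bounded measurable $f(h,y)$ with a bounded $h$-derivative $f'$ that is continuous in $h$. We put $f_\mu=f(h_\mu,y_\mu)$ and $[f]=p^{-1}\sum_\mu f_\mu$. The Green's function of one weight vector is the bilinear form
$$\mathcal A_N(f,\tilde f)=\frac1{p^2}\sum_{\mu\ne\nu}(\xi^\mu\cdot\xi^\nu)f_\mu\tilde f_\nu .$$
The object in [1] is the limit of its sub-shell average. We split the batch update as
$$\frac1p\sum_\mu\xi^\mu f_\mu=[yf]B+[hf]\sigma+w_f,\qquad w_f=\frac1p\sum_\mu f_\mu\,(g^\mu-h_\mu\sigma),$$
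and define
$$K_N(f,\tilde f)=\alpha^{-1}[f\tilde f]-w_f\cdot w_{\tilde f}.\tag{3}$$
Restoring the terms $\mu=\nu$ in $\mathcal A_N$ gives, in probability and uniformly in $\sigma$,
$$\mathcal A_N(f,\tilde f)=[yf][y\tilde f]+[hf][h\tilde f]-K_N(f,\tilde f)+o(1).\tag{4}$$

Inequality (2) says that $K_N(f,f)\ge-\delta$. It does not hold for every weight vector. For $\alpha>1$, let $\sigma$ be the normalised sum of the two extreme eigenvectors of $X^TX/p$, whose eigenvalues tend to $(1\pm\alpha^{-1/2})^2$. Then $K_N(h,h)\to(\alpha^{-1}-3)/\alpha<0$. The law of $X\sigma$ is rotation invariant, so this remains negative when $h$ is truncated to a test function.

### 2.2 Choice of Ensembles

Let $\nu_N$ be any deterministic probability measure on $\mathbb S$. The uniform measure gives the setting of [1], and binary weights with fixed $R$ are another example. Let $\phi=(\phi_1,\dots,\phi_d)$ be such that all $\phi_k$ and $\phi_k'$ are test functions, and let $F\in C^1(\mathbb R^d)$. Our basic ensemble is
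$$G_0(d\sigma)\propto e^{pF([\phi])}\,\nu_N(d\sigma).$$
A linear $F$ gives an ordinary Gibbs measure. The choice $F(c)=-\gamma|c-c_0|^2$ with large $\gamma$ gives a smoothed sub-shell, with the $\phi_k$ acting as histogram bins for $P$. Sharp sub-shells are treated in Section 3.3.

As usual in spin glasses, we also admit weak perturbations $G\propto e^H\nu_N$, where
$$H=pF([\phi])-\lambda_N\,p\,\psi(\Omega)+s_N\sum_{k\ge1}2^{-k}t_kY_k(\sigma).\tag{5}$$
Here $\Omega$ is a fixed finite list of observables $[f]$ and $K_N(f,\tilde f)$, the function $\psi\in C^1$ is bounded with bounded gradient, and $0\le\lambda_N\to0$. The $Y_k=\sum Y_{i_1\dots i_k}\sigma_{i_1}\cdots\sigma_{i_k}$ have independent standard Gaussian coefficients. The numbers $t_k\in[1,2]$ may depend on $N$, and $s_N\in\{0,N^{1/3}\}$. These terms change the free energy by $o(N)$, and $G=G_0$ is allowed.

We write $\langle\cdot\rangle$ for averages over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from $G$, and $\mathbb E$ for the disorder average. The overlaps are $q_{ab}=\sigma^a\cdot\sigma^b$. Dropping the questions $\mu=1,2$ from all sums in $H$ defines $H^-$, $G^-$ and $\langle\cdot\rangle_-$.

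An ensemble (5), taken along a subsequence of $N$, is called *regular* if:

1. $\nabla F([\phi])$ converges in probability under $\mathbb E\langle\cdot\rangle$ to a constant vector $F_*$.
2. The overlap array under $\mathbb E\langle\cdot\rangle_-$ converges in law, and its limit obeys the Ghirlanda–Guerra identities
$$r\,\mathbb E\,U\vartheta(q_{1,r+1})=\mathbb EU\;\mathbb E\vartheta(q_{12})+\sum_{a=2}^r\mathbb E\,U\vartheta(q_{1a}).\tag{6}$$
Here $r\ge2$, the functions $\vartheta$ and $U$ are continuous, and $U$ depends on the overlaps of the first $r$ replicas.

We denote the limit law of $q_{12}$ by $\zeta$. It is supported in $[0,1]$. The *effective potential* is $\chi=F_*\cdot\phi$.

Regular ensembles exist for all $\nu_N,\phi,F$ and $\alpha$, by Theorem 3 below. Condition 1 is void for linear $F$. Condition 2 holds whenever the overlap in $G$ tends to a constant (Section A.2).

### 2.3 The Effective Single-Question Process

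Let $m(s)=\zeta([0,s])$, let $y$ be standard Gaussian, and let $W$ be an independent Brownian motion. For $0\le s\le1$ we solve Parisi's equation and its associated diffusion:
$$\begin{aligned}&\partial_s\Psi+\tfrac12\big(\Psi''+m(s)\Psi'^2\big)=0,&&\Psi(1,h)=\chi(h,y),\\ &d\omega_s=m(s)\Psi'(s,\omega_s)\,ds+dW_s,&&\omega_0=0 .\end{aligned}\tag{7}$$
Then $u_s=\Psi'(s,\omega_s)$ is a bounded martingale with $u_1=\chi'(\omega_1,y)$.

From now on $P$ is the law of $(\omega_1,y)$. Take two copies of the diffusion, with the same $y$, which coincide up to time $q$ and then evolve independently. The law of their end points and $y$, written $(h^1,h^2,y)$, is $\Pi_q$. Finally we set
$$\begin{aligned}b_f(q)&=\Pi_q\big(f(h^1,y)\chi'(h^2,y)\big)=\int f\beta_q\,dP,\\ \beta_q(h,y)&=\mathbb E(u_q\mid\omega_1=h,\,y).\end{aligned}\tag{8}$$
The function $b_f$ is continuous, and $\beta_0=u_0$ depends on $y$ only.

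## 3 Summary of the Results and Connection with the Replica-Symmetric Formalism

### 3.1 Summary of the Results

#### The Green's Function for Arbitrary RSB

**Theorem 1.** *In a regular ensemble the law of $q_{12}$ under $\mathbb E\langle\cdot\rangle$ tends to $\zeta$. For every test function $f$ we have, in probability, $[f]\to\int f\,dP$ and $K_N(f,f)\to K(f,f)$, where*
$$\begin{aligned}K(f,f)={}&(1-\bar q)\int(1-q)\,b_f(q)^2\,\zeta(dq)\\&+\frac12\iint(q\wedge s-qs)\big(b_f(q)-b_f(s)\big)^2\,\zeta(dq)\zeta(ds)\end{aligned}\tag{9}$$
*and $\bar q=\int q\,\zeta(dq)$. The form $\mathcal A_N$ converges in the same sense to that of the operator*
$$\tilde{\mathcal A}=y\otimes y+h\otimes h-K\qquad\text{on }L^2(P).$$

Both terms of (9) are non-negative. The prior, the function $F$ and the load $\alpha$ enter only through $\zeta$ and $\chi$.

#### Sign and Rank

We say that $\chi$ obeys the *tail condition* if the following holds for a set of $y$ of positive measure, possibly after the reflection $h\to-h$. For some $\kappa=\kappa(y)$, the function $\chi(\cdot,y)$ is monotone and not constant on $[\kappa,\infty)$, and
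$$\int_\kappa^\infty|h|^\ell\,|\chi'(h,y)|\,dh<\infty\qquad\text{for all }\ell\ge0 .$$
Error counts smoothed by $\tanh$ or by the error function qualify. So does every non-zero combination of bins which are compactly supported splines in $h$.

**Theorem 2.** *In a regular ensemble $\tilde{\mathcal A}$ has at most two positive eigenvalues. The number of its negative eigenvalues, with multiplicity, equals $\operatorname{rank}K$, which is at most $\#(\operatorname{supp}\zeta\cap[0,1))$. Under the tail condition,*
$$\operatorname{rank}K=\#\big(\operatorname{supp}\zeta\cap(0,1)\big)+\mathbf 1\{0\in\operatorname{supp}\zeta,\ \mathbb Eu_0^2>0\},\tag{10}$$
*where both sides may be infinite.*

The simplest case is the uniform prior, for which $1\notin\operatorname{supp}\zeta$ (Section 3.4), with a potential that obeys the tail condition and is monotone in $h$ for each $y$. Then $u_0=\mathbb E(\chi'(\omega_1,y)\mid y)$ is not identically zero, and
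$$\operatorname{rank}K=\#\operatorname{supp}\zeta .$$
This is one for RS, $k+1$ for $k$-step RSB, and infinite for full RSB.

#### The Unperturbed Ensemble

**Theorem 3.** *Fix $\nu_N,\phi,F$ and a finite list $\Omega$ of observables which includes $[\phi]$. Let $\mathcal E$ be the set of limits of $\Omega$ in the corresponding regular ensembles. Then $\mathcal E$ is not empty. For each $\delta>0$ there is a $c>0$ such that, with probability tending to one,*
$$G_0\{\operatorname{dist}(\Omega,\mathcal E)\ge\delta\}\le e^{-cN}.$$
*In particular, for each test function and each $\delta>0$, the set on which (2) fails has exponentially small $G_0$-weight, with probability tending to one.*

### 3.2 Calculation of the Rank

We deduce Theorem 2 from (9). Put $\Sigma=\operatorname{supp}\zeta\cap[0,1)$. If $\zeta=\delta_1$ then $K=0$. Otherwise $\bar q<1$, and $K(f,f)=0$ exactly when $b_f$ vanishes on $\Sigma$. This uses the continuity of $b_f$ and the fact that $q\wedge s-qs=0$ when $q=1$ or $s=1$. In both cases
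$$\operatorname{rank}K=\dim\operatorname{span}\{\beta_q:\ q\in\Sigma\}.\tag{11}$$

On the orthogonal complement of $y$ and $h$, the form of $\tilde{\mathcal A}$ is $-K\le0$. Hence there are at most two positive eigenvalues, and infinitely many negative ones if $K$ has infinite rank. If the rank is finite, the range of $K$ consists of bounded functions, whereas every non-zero combination of $y$ and $h$ is unbounded. Sylvester's law of inertia then gives exactly $\operatorname{rank}K$ negative eigenvalues.

It remains to show that different overlaps give independent functions. Suppose that
$$c_0\beta_0+\sum_{j=1}^kc_j\beta_{q_j}=0,\qquad0<q_1<\dots<q_k<1,\qquad c_1\neq0 .\tag{12}$$
Fix a $y$ from the tail condition for which (12) holds at almost every $h$. We take $\chi'\ge0$ on $[\kappa,\infty)$; the other cases differ only in signs. With $z$ standard Gaussian, put
$$\rho=\chi'(\cdot,y)\mathbf 1_{[\kappa,\infty)},\qquad\Lambda_q(h)=\mathbb E\,\rho\big(qh+\sqrt{1-q^2}\,z\big)>0 .$$

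By (8), $\beta_q(h,y)$ is the mean of $\chi'(h^2,y)$ given $h^1=h$ and $y$. Section A.1 shows that this conditional law has a density within constant factors of that of $qh+\sqrt{1-q^2}\,z$. The region $h^2<\kappa$ therefore contributes at most $C\,\mathbb P(qh+\sqrt{1-q^2}\,z<\kappa)$. For $0<q<1$ this is $o(\Lambda_q(h))$ as $h\to\infty$, because $\rho$ has mass at a positive distance to the right of $\kappa$. Consequently
$$C^{-1}\Lambda_{q_j}(h)\le\beta_{q_j}(h,y)\le C\Lambda_{q_j}(h)$$
for almost every $h$ beyond some $h_0>0$.

Since $\rho$ is integrable, each $\Lambda_{q_j}$ tends to zero at infinity. Thus (12) gives first $c_0\beta_0(y)=0$, and then
$$\Lambda_{q_1}\le C\sum_{j\ge2}\Lambda_{q_j}\qquad\text{on }[h_0,\infty).\tag{13}$$
For $k=1$ this is absurd. For $k\ge2$ we compare the moments
$$M_\ell(q)=\int_0^\infty h^\ell\Lambda_q(h)\,dh=q^{-\ell-1}\int\rho(v)\,\mathbb E\big(v+\sqrt{1-q^2}\,z\big)_+^\ell\,dv ,$$
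which are finite by the tail condition. For $\ell\ge1$ the last expectation decreases with $q$, by convexity. Hence $M_\ell(q_j)\le(q_1/q_2)^{\ell+1}M_\ell(q_1)$ for $j\ge2$, and (13) yields
$$M_\ell(q_1)\le Ch_0^{\ell+1}+Ck\,(q_1/q_2)^{\ell+1}M_\ell(q_1).$$
It follows that $M_\ell(q_1)=O(h_0^\ell)$. This is impossible, since $\Lambda_{q_1}>0$ gives $M_\ell(q_1)\ge c(2h_0)^\ell$.

So (12) cannot hold. The $\beta_q$ with $0<q<1$ are linearly independent modulo $\beta_0=u_0$, and (11) becomes (10). ∎

### 3.3 Removal of the Perturbation and Sharp Sub-Shells

To prove Theorem 3 we show that any value of $\Omega$ which is not exponentially rare can be selected by a weak perturbation. Fix a point $\Omega_*$ and put
$$\psi(\Omega)=1-e^{-|\Omega-\Omega_*|^2},\qquad a_N=-\frac1p\,\mathbb E\log\int e^{-p\psi(\Omega)}dG_0\ \ge0 .$$

Suppose first that $\liminf a_N=a>0$. By the variance bound (17) of the Appendix, the integral is at most $e^{-pa/2}$ with probability tending to one. The neighbourhood $\{\psi<a/4\}$ of $\Omega_*$ then has weight at most $e^{-pa/4}$.

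Otherwise $a_N\to0$ along a subsequence. Take $s_N=N^{1/3}$ in (5), and let $Z_\lambda$ be the partition function with $\lambda$ in place of $\lambda_N$. The function
$$D(\lambda)=p^{-1}\,\mathbb E\log(Z_0/Z_\lambda)$$
is concave and non-decreasing, with $D(0)=0$. By Jensen's inequality the Gaussian term in (5) changes $\mathbb E\log Z_\lambda$ by at most $Cs_N^2$. Hence $D(1)\le\epsilon_N:=a_N+Cs_N^2/p$. For $\lambda_N=\sqrt{\epsilon_N}$ we obtain
$$\mathbb E\langle\psi(\Omega)\rangle=D'(\lambda_N)\le D(1)/\lambda_N\le\sqrt{\epsilon_N}\to0,$$
whatever the $t_k$. So $\Omega\to\Omega_*$, which includes condition 1 of regularity. By (17) and fact (b) of Section A.1, the $t_k$ can be chosen so that condition 2 holds along a further subsequence. Thus $\Omega_*\in\mathcal E$.

Every point outside $\mathcal E$ therefore has an exponentially rare neighbourhood. When $L\le C$ the list $\Omega$ stays in a fixed compact set, and a finite cover proves the bound. The same cover shows that $\mathcal E$ cannot be empty. For (2), include $K_N(f,f)$ in $\Omega$ and use $K\ge0$. ∎

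The conclusion extends to sharp sub-shells of almost every thickness. Let $\varrho=|[\phi]-c_0|^2$. We apply (17) to a countable dense set of smooth functions of $\varrho$, and then Bryc's theorem [16]. This shows that any subsequence has a further one along which the law of $\varrho$ under $\nu_N$ almost surely obeys a large deviation principle, with speed $p$ and a deterministic rate $I$. The shell entropy $p^{-1}\log\nu_N(\varrho\le r)$ then tends to
$$S(r)=-\min_{[0,r]}I$$
at the continuity points of this non-decreasing function.

**Corollary.** *Along such a subsequence, let $S$ be finite and differentiable at $r>0$. Then the conclusion of Theorem 3, for a suitable $F$, holds with $\nu_N(\,\cdot\mid\varrho\le r)$ in place of $G_0$.*

Indeed, differentiability provides a $C^1$ function $\tilde S\ge S$ with $\tilde S(r)=S(r)$. We can also arrange that $\tilde S\le S(r)$ on $[0,r]$. If $S'(r)=0$, take the constant $S(r)$ there. If $S'(r)>0$, interpolate to this constant just to the left of $r$.

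Now choose $F=-\tilde S(\varrho)$. By Varadhan's lemma the partition function is at most $e^{o(p)}$. On the shell,
$$1/\nu_N(\varrho\le r)=e^{-pS(r)+o(p)}\le e^{pF+o(p)} .$$
Hence $\nu_N(\,\cdot\mid\varrho\le r)\le e^{o(p)}G_0$, and Theorem 3 applies. ∎

### 3.4 Link with the Replica-Symmetric Formalism

#### Recovery of the RS Equations

Let $\zeta=\delta_q$ with $q<1$. The overlap parameter of [1] is $(R^2+\Delta^2q)/Q$. In (7) we now have $\omega_q=\sqrt q\,z$ with $z$ standard Gaussian. Given $(z,y)$, the end point $h=\omega_1$ has density proportional to
$$\exp\Big(\chi(h,y)-\frac{(h-\sqrt q\,z)^2}{2(1-q)}\Big).$$
This is the measure $\langle\cdot\rangle_\star$ of [1]. The statement that its average over $z$ is $P[\,\cdot\,|y]$ is their functional saddle-point equation.

Integration by parts in $h$ gives $\langle h\rangle_\star=\sqrt q\,z+(1-q)u_q$. Integration by parts in $z$ then gives
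$$\mathbb E\,zf=\sqrt q\,\big(\mathbb E\,hf-(1-q)b_f(q)\big).\tag{14}$$
In our variables the definition of $\Phi$ in [1] reads $\Delta\Phi=\mathbb E(z\mid h,y)/\sqrt q$, or $\Delta\Phi=h-\langle h\rangle_\star$ when $q=0$. Therefore $h-\Delta\Phi=(1-q)\beta_q$. Formula (9) reduces to $K=(1-q)^2\beta_q\otimes\beta_q$, which proves (1).

From here on the prior is uniform. The Gaussian term in (5) and its gradient are $O(s_N\sqrt N)=o(N)$ in mean square, uniformly on $\mathbb S$, by the usual bound on norms of Gaussian tensors. Thus $G\le e^{CN}\nu_N$ with probability tending to one. Sufficiently small caps have measure below $e^{-2CN}$, so $1\notin\operatorname{supp}\zeta$ in every regular ensemble.

The divergence theorem on $\mathbb S$ gives $\langle\operatorname{div}w_f+w_f\cdot\nabla H\rangle=0$, where
$$\operatorname{div}w_f=\frac1p\sum_\mu f'_\mu\,(|g^\mu|^2-h_\mu^2)-(n-1)[hf].$$
The $\sigma$-gradient of $\Omega$ is bounded by a polynomial in $L$, so $p^{-1}\nabla H-w_{\chi'}\to0$ in mean square. We divide by $n$ and use Theorem 1 to find
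$$\int(f'+f\chi'-hf)\,dP=\alpha K(f,\chi').\tag{15}$$

For $\zeta=\delta_q$ the left side is $\mathbb E\,f\,(qh-\sqrt q\,z)/(1-q)$, which equals $q\,b_f(q)$ by (14). Take $f=\chi'$, so that $b_f(q)=\mathbb Eu_q^2$. If this number is non-zero we obtain
$$q=\alpha(1-q)^2\,\mathbb Eu_q^2 .\tag{16}$$
Since $\mathbb E\,z\langle h\rangle_\star=\sqrt q\,\mathbb E\operatorname{Var}_\star(h)/(1-q)$, this is the same as
$$\mathbb Eh^2+q\Big(1-\frac1\alpha\Big)=\frac{1+q}{1-q}\,\mathbb E\operatorname{Var}_\star(h),$$
which is the scalar saddle-point equation of [1].

#### An Ensemble with Higher Rank

Finally we check that (1) does fail for some ensembles on the sphere. Take $G_0\propto e^{p[\chi]}\nu_N$, where $\chi(h)$ is a smooth non-decreasing step from $0$ to $1$ with $\chi'$ compactly supported. Half-spaces in $\mathbb R^n$ have VC dimension $n+1$, and $\chi$ is a mixture of sharp steps. The uniform law of large numbers for VC classes [17] and Theorem 1 therefore give
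$$\int\chi\,dP-\mathbb E\chi(z)\le C_0/\sqrt\alpha$$
with a universal constant $C_0$. Choose the step so steep that $V=\mathbb E\chi'(z)^2>C_0^2$.

Suppose there were regular RS ensembles for arbitrarily large $\alpha$. By the density bound of Section A.1, $\mathbb Eu_q^2\ge(\int\chi'\,dP)^2$ stays away from zero, so (16) forces $q\to1$. Then $\Psi'\to\chi'$ uniformly for times in $[q,1]$, and (16) gives $1-q\sim(\alpha V)^{-1/2}$. Since $\omega_1=W_1+\int_q^1u_s\,ds$,
$$\int\chi\,dP-\mathbb E\chi(z)\sim(1-q)V\sim\sqrt{V/\alpha}.$$
This contradicts the bound above. For all large $\alpha$, every regular ensemble of this model thus has $\#\operatorname{supp}\zeta\ge2$. By Theorem 2 its Green's function has at least two negative eigenvalues, and is not of the form (1) for any $\Phi$.

## 4 Discussion

The low rank of the Coolen–Saad kernel has two sources. Its two positive directions belong to the teacher and the student. Its single negative direction belongs to the single overlap of the RS ansatz, and under the tail condition each further overlap in $(0,1)$ adds exactly one more. Inserting (9) into the equation for $P[x,y]$ in [1] gives the form which that closure takes under arbitrary RSB, in terms of $\zeta$ and $\chi$. We do not claim that a learning process keeps its weights equipartitioned.

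The matrix $K_N(f_i,f_j)$ is computed from one batch update per test function. It requires no second replica, and no knowledge of the potential or the prior. In the limit $N\to\infty$, a negative eigenvalue of this matrix shows that the weight vector is atypical for every ensemble considered here. For a sample from a regular ensemble, $k$ positive eigenvalues show that the overlap takes at least $k$ values, with no tail condition.

Several questions remain. Firstly, we have no rates of convergence, and eigenvalues belonging to nearby overlaps may be hard to resolve at finite $N$. Secondly, we do not know whether (10) holds for all non-constant bounded potentials. Thirdly, our integrations by parts use Gaussian questions, and binary ones would need a separate argument. Finally, one can ask whether the Green's function of the dynamical replica theory for spin systems [3] has the same structure.

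## Appendix A. Cavity Calculation of the Green's Function

Here we prove Theorem 1. We first show that training set averages involving two replicas are functions of their overlap. Gaussian integration by parts then reduces $K_N$ to an average over three replicas, which ultrametricity evaluates.

### A.1 Tools

We use three published facts.

**(a)** A limiting overlap array which obeys (6) is non-negative and ultrametric: $q_{23}\ge q_{12}\wedge q_{13}$. Its law is determined by $\zeta$ and is weakly continuous in $\zeta$. For finitely supported $\zeta$ it is the array of a Ruelle cascade [10, Ch. 2].

**(b)** Add the Gaussian term of (5) to an independent Hamiltonian on the unit sphere. Suppose that $s_N\to\infty$, and that $\mathbb E|\log Z-\mathbb E\log Z|=o(s_N^2)$ uniformly in $t_k\in[0,3]$. Then the $t_k\in[1,2]$ can be chosen, depending on $N$, so that every limiting overlap array obeys (6) [10, Ch. 3].

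**(c)** Let $\zeta$ have finite support. Attach to its cascade a vector of independent Gaussian fields with covariance $q_{ab}$. Each field has unit variance, the missing part being private to each replica. Reweight the cascade by the exponential of a smooth bounded function of this vector. Then the overlap array keeps its law. Given $q_{12}=q$, the fields of the two replicas are the end points of two copies of the vector version of (7) which separate at time $q$. See [11] and [10, Ch. 4].

We also need two properties of (7). For a step function $m$ the equation is solved by the Cole–Hopf transformation, and $|\Psi|\le\|\chi\|_\infty$, $|\Psi'|\le\|\chi'\|_\infty$. With $T_t$ the heat semigroup,
$$\Psi'(s)=T_{1-s}\chi'+\frac12\int_s^1m(t)\,\partial_hT_{t-s}\big(\Psi'(t)^2\big)\,dt .$$
In the supremum norm $\|\partial_hT_t\|\le t^{-1/2}$. Gronwall's inequality for this kernel bounds $\Psi''$ uniformly in $m$, and gives
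$$\|\Psi'_m-\Psi'_{\tilde m}\|_\infty\le C\|m-\tilde m\|_{L^3}.$$
This defines (7) for general $\zeta$. It also shows that $\Pi_q(a)$ is jointly continuous in $(q,\zeta)$ for bounded $a$ which are Lipschitz in $(h^1,h^2)$, uniformly in $y$.

By the formulae of Girsanov and Itô, the diffusion on $[q,1]$ has density
$$\exp\int_q^1m(s)\,d\Psi(s,\omega_s)$$
relative to Brownian motion. Summation by parts bounds the modulus of the exponent by $2\|\chi\|_\infty$. Hence, given $y$, the density of $\Pi_q$ relative to a standard Gaussian pair with correlation $q$ lies between $e^{-4\|\chi\|_\infty}$ and $e^{4\|\chi\|_\infty}$. These bounds pass to general $\zeta$ by weak convergence.

### A.2 Removal of Two Questions

We apply the mean value theorem to (5) and expand the products $w_f\cdot w_{\tilde f}$. This gives
$$H-H^-=\nabla F(\tilde c)\cdot\sum_{\mu\le2}\phi(h_\mu,y_\mu)+\lambda_N\Gamma,$$
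where $|\tilde c-[\phi]|\le C/p$ and
$$|\Gamma|\le C\sum_{\mu\le2}\Big(1+\frac{|g^\mu|^2}p+\sum_f|g^\mu\cdot w_f^-|\Big).$$
The last sum runs over the test functions in $\Omega$, and $w_f^-$ omits the first two questions.

Under $\mathbb E\langle\cdot\rangle_-$ the vectors $g^1,g^2$ are independent of $\sigma$ and $w_f^-$. So $g^\mu\cdot w_f^-$ is conditionally Gaussian, with variance $|w_f^-|^2\le CL^2$. Every exponential moment of $|H-H^-|$ is therefore bounded for large $N$, uniformly in $\lambda_N\le1$ and in the $t_k$. This has three consequences.

First, the same estimate for the removal of one question shows that $\log Z$ changes by an amount which is bounded in mean square. We use the Efron–Stein inequality for the questions and the Gaussian Poincaré inequality for the $Y_k$, and get
$$\operatorname{Var}\log Z\le C(p+s_N^2).\tag{17}$$
This holds for both $H$ and $H^-$, for all $\lambda_N\le1$, and without regularity.

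Second, by Jensen's inequality all positive and negative moments of $dG/dG^-$ are bounded. An event involving finitely many replicas is thus asymptotically negligible for $G$ if and only if it is so for $G^-$. In particular, an overlap which tends to a constant under $G$ does so under $G^-$, and (6) is then trivial. Also, $h_1$ has bounded moments under $\mathbb E\langle\cdot\rangle$.

Third, in a regular ensemble the expected total variation distance tends to zero between $G$ and
$$G^\chi\propto e^{\chi(h_1,y_1)+\chi(h_2,y_2)}\,G^- .$$

Now let $a(h^1,h^2,y)$ be bounded and Lipschitz as in A.1, and put $a_\mu=a(h_\mu^1,h_\mu^2,y_\mu)$ and $\pi(q)=\Pi_q(a)$. Functions of $q\in[0,1]$ are extended to negative $q$ by their value at zero. We claim that the overlap array has the same limit under $G$ as under $G^-$, and that
$$\mathbb E\Big\langle\Big(\frac1p\sum_\mu a_\mu-\pi(q_{12})\Big)^2\Big\rangle\to0 .\tag{18}$$

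By the symmetry between questions, the left side of (18) is
$$\mathbb E\big\langle(a_1-\pi(q_{12}))(a_2-\pi(q_{12}))\big\rangle+O(1/p),$$
and here $G$ may be replaced by $G^\chi$. The normalising factor of $G^\chi$ lies between two positive constants, so its negative powers can be approximated uniformly by polynomials. We expand these in further replicas and integrate over the first two questions. Up to an arbitrarily small error, the average becomes the mean of a fixed continuous function of finitely many overlaps under $G^-$. The same applies to the $G^\chi$-average of a continuous function of the overlaps.

By fact (a) and the continuity of $\Pi_q$, it now suffices to check both claims for a cascade with finitely supported $\zeta$. We condition on $y_1,y_2$ and apply fact (c). The overlap array is unchanged by the reweighting. The terminal condition $\chi(h_1,y_1)+\chi(h_2,y_2)$ is a sum, and hence so is the solution of the two-component Parisi equation. The two components of the diffusion are therefore independent. Given $q_{12}=q$, and after averaging over $y_1,y_2$, the variables $a_1$ and $a_2$ are independent with mean $\pi(q)$. This proves both claims.

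By truncation and the moment bound on $h_1$, (18) extends to $a=f(h^1,y)\,v$ with $v\in\{h^1,h^2,y\}$. In particular $[f]$, $[hf]$ and $[yf]$ converge to their integrals under $P$.

### A.3 Disorder Averaging

Fix a test function $f$. Abbreviate $w=w_f(\sigma^1)$, $b=b_f$ and $b_{1a}=b(q_{1a})$. Below, $f_\mu$ and $K_N=K_N(f,f)$ are evaluated at $\sigma^1$. By (18), in mean square,
$$\frac1p\sum_\mu f_\mu\,\chi'(h^2_\mu,y_\mu)-b(q_{12})\to0,\qquad w\cdot\sigma^2-e(q_{12})\to0,\tag{19}$$
where $e(q)=\Pi_q\big(f(h^1,y)(h^2-qh^1)\big)$ is continuous.

Let $\nabla_\mu$ be the gradient with respect to $g^\mu$ at fixed replicas. Changing $X$ in the direction $X'$ changes $w_f$ at a rate of at most $Cp^{-1/2}(1+L)\|X'\|_F$. Every observable $O$ of the form $[\tilde f]$ or $K_N(\tilde f,\hat f)$, evaluated at any replica, therefore has $\sum_\mu|\nabla_\mu O|^2\le C(1+L)^4/p$. By the Cauchy–Schwarz inequality, for any vector $\tau$,
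$$\Big|\frac1p\sum_\mu f_\mu\,\tau\cdot\nabla_\mu O\Big|\le\frac Cp\,|\tau|\,(1+L)^2 .\tag{20}$$

Now let $\tau$ be orthogonal to $\sigma^1$ and depend on $\sigma^1,\dots,\sigma^r$ and the data. We require it to be $C^1$ in $X$ with polynomially growing derivatives, and $|\tau|$ to be bounded by a fixed polynomial in $L$. Then $w\cdot\tau=p^{-1}\sum_\mu f_\mu\,g^\mu\cdot\tau$, and we integrate by parts in each $g^\mu$.

The derivative of $f_\mu$ is parallel to $\sigma^1$ and drops out. The Gibbs weights contribute $\sum_{a\le r}\nabla_\mu H(\sigma^a)-r\nabla_\mu H(\sigma^{r+1})$, where
$$\nabla_\mu H(\sigma)=\big(\nabla F([\phi])\cdot\phi'(h_\mu,y_\mu)\big)\,\sigma-\lambda_Np\,\nabla_\mu\psi(\Omega).$$
By (20) the last term contributes $O(\lambda_N)$. In the first term we use regularity and (19). The result is
$$\mathbb E\langle w\cdot\tau\rangle=\mathbb E\Big\langle\frac1p\sum_\mu f_\mu\nabla_\mu\!\cdot\tau+\sum_{a=2}^rb_{1a}\,\tau\cdot\sigma^a-r\,b_{1,r+1}\,\tau\cdot\sigma^{r+1}\Big\rangle+o(1).\tag{21}$$

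Put $\theta(q)=b(q)e(q)$ and $\theta_{1a}=\theta(q_{1a})$. We first take $\tau=Uw$, where $U$ is $1$, $K_N$ or $\theta_{12}$. Direct differentiation gives $\nabla_\mu\cdot w=(n-1)f_\mu/p$, and the derivative of $U$ is negligible by (20). The divergence term in (21) is thus $U[f^2]/\alpha+o(1)$. With (3) and (19) we obtain
$$\mathbb E\langle UK_N\rangle=\mathbb E\Big\langle U\Big(r\,\theta_{1,r+1}-\sum_{a=2}^r\theta_{1a}\Big)\Big\rangle+o(1).$$
The three choices of $U$, with $r=1,1,2$ respectively, give
$$\mathbb E\langle K_N\rangle\to\int\theta\,d\zeta,$$
$$\mathbb E\langle K_N^2\rangle=\mathbb E\langle K_N\theta_{12}\rangle+o(1)=\mathbb E\langle2\theta_{12}\theta_{13}-\theta_{12}^2\rangle+o(1).$$
By (6) with $r=2$, the last expression tends to $(\int\theta\,d\zeta)^2$. Hence $K_N\to\int\theta\,d\zeta$ in mean square.

### A.4 Explicit Expression for the Green's Function

To evaluate this limit we use (21) once more, with $r=2$ and $\tau=b_{12}(\sigma^2-q_{12}\sigma^1)$. This vector does not depend on $X$, and $\mathbb E\langle w\cdot\tau\rangle\to\int\theta\,d\zeta$ by (19). In terms of the limiting array,
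$$\int\theta\,d\zeta=\mathbb E\Big(b_{12}^2(1-q_{12}^2)-2b_{12}b_{13}(q_{23}-q_{12}q_{13})\Big).$$

By ultrametricity, either $q_{23}>q_{12}=q_{13}$ or $q_{23}=q_{12}\wedge q_{13}$. In both cases
$$b_{12}b_{13}\,q_{23}=b_{12}b_{13}\,(q_{12}\wedge q_{13})+b_{12}^2\,(q_{23}-q_{12})_+ .$$
Each term now involves only two overlaps. By (6) and exchangeability, the pairs $(q_{12},q_{13})$ and $(q_{12},q_{23})$ both have the law $\frac12\zeta(dq)\zeta(ds)+\frac12\zeta(dq)\delta_q(ds)$. Therefore
$$\int\theta\,d\zeta=\iint\Big\{b(q)^2\big(1-q-(s-q)_+\big)-b(q)b(s)\,(q\wedge s-qs)\Big\}\,\zeta(dq)\zeta(ds).$$

Finally we insert the identity
$$1-q-(s-q)_+=(1-q)(1-s)+(q\wedge s-qs)$$
and symmetrise in $q$ and $s$. This gives (9). Polarisation and (4) give the limit of $\mathcal A_N$, which completes the proof of Theorem 1. ∎

## References

[1] A.C.C. Coolen and D. Saad, *Dynamics of learning with restricted training sets I: General theory*, arXiv:cond-mat/9909402.

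[2] A.C.C. Coolen and D. Saad, *Dynamics of learning with restricted training sets II: Tests and applications*, arXiv:cond-mat/9909428.

[3] A.C.C. Coolen, S.N. Laughton and D. Sherrington, Phys. Rev. B **53** (1996) 8184.

[4] J.A.F. Heimel and A.C.C. Coolen, *Supervised learning with restricted training sets: a generating functional analysis*, arXiv:cond-mat/0102272.

[5] M. Celentano, C. Cheng and A. Montanari, *The high-dimensional asymptotics of first order methods with random data*, arXiv:2112.07572.

[6] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234** (2003) 383; M. Talagrand, *Mean Field Models for Spin Glasses* (Springer, 2011).

[7] OpenAI, *The free energy of the spherical random perceptron* and *The free energy of the Ising random perceptron*, preprints, September 2026, github.com/openai/math.

[8] H.-B. Chen and J.-C. Mourrat, *On Hamilton–Jacobi equations and perceptron models*, arXiv:2611.20870, and references therein.

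[9] S. Ghirlanda and F. Guerra, J. Phys. A **31** (1998) 9149.

[10] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013); see also Ann. of Math. **177** (2013) 383.

[11] E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. **197** (1998) 247; L.-P. Arguin, J. Stat. Phys. **126** (2007) 951.

[12] H.-J. Sommers and W. Dupont, J. Phys. C **17** (1984) 5785; G. Györgyi and P. Reimann, Phys. Rev. Lett. **79** (1997) 2746.

[13] A. Auffinger and A. Jagannath, *Thouless–Anderson–Palmer equations for generic p-spin glasses*, arXiv:1612.06359; *On spin distributions for generic p-spin models*, J. Stat. Phys. **174** (2019) 316.

[14] J. Sinova, G. Canright, H.E. Castillo and A.H. MacDonald, *Extensive eigenvalues in spin-spin correlations: a tool for counting pure states in Ising spin glasses*, arXiv:cond-mat/0010302.

[15] S. Franz, M. Mézard, G. Parisi and L. Peliti, Phys. Rev. Lett. **81** (1998) 1758.

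[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications* (Springer, 1998), Sections 4.3 and 4.4.

[17] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Section 8.3.
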